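# On the length and complexity of the ridge search for Tukey depth central regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central regions of the Tukey depth are computed by a breadth-first search that moves between halfspaces whose boundaries share $d-1$ data points. We ask how far this search may have to travel, and whether its outcome can be predicted. For $n$ points in a fixed dimension $d\ge3$, we show that the worst-case number of rounds is $\Theta(n^{d-1})$, although $O(n)$ rounds suffice for the convex hull. In growing dimension it can be $2^{\Omega(n^{1/3})}$. We also prove that it is PSPACE-complete to decide whether the fast algorithm of Liu, Mosler and Mozharovskyi is exact on a given dataset, or whether its output contains a given point. Both results come from datasets on which the search simulates a prescribed reversible circuit. Finally, we show that a search which may pass through the outer depth levels needs only $O(n\log k)$ rounds at level $k$, and scans no additional ridges.

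## 1. Introduction: Central regions and the ridge search

Let $X$ be a set of $n$ points in general position in $\mathbb R^d$. The *Tukey depth* [23] of a point $x$ is the least number of points of $X$ in a closed halfspace containing $x$. The points of depth at least $k$ form the *central region* $hD_k(X)$, a convex polytope that serves as a multivariate quantile.

This region is the intersection of the *relevant* halfspaces, those that have $d$ data points on the boundary and miss exactly $k-1$ data points. Liu, Mosler and Mozharovskyi [20] collect them by a breadth-first search, which exchanges one boundary point at a time. The classes of halfspaces connected by such exchanges are called *orbits*. Fojtík, Laketa, Mozharovskyi and Nagy [9] analysed this procedure under the name Algorithm **(A)**. They proved that it is exact for $d=2$ and for $k\le2$, and found twelve points in $\mathbb R^3$ for which it misses an orbit.

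That work concerns the starting points of the search. Our question concerns the walk itself. *How long can an orbit be, and can one tell which halfspaces it contains without walking through it?*

For $k=1$ the only orbit is the facet graph of a polytope. Its diameter is linear in $n$ for fixed $d$ [18] and quasi-polynomial in general [17]; see [19] for a recent refinement. An arbitrary connected family of $d$-element sets, in contrast, can have diameter of order $n^{d-1}$ [6, 11]. We know of no earlier study of the diameter of orbits for $k>1$, or of the complexity of deciding reachability in them.

Section 2 presents our main tool, which turns reversible circuits into datasets. In Section 3.1 we use it to show that orbits can be as long as arbitrary set families, up to a factor depending on $d$. In Section 3.2 we prove that reachability, and the exactness of Algorithm **(A)**, are PSPACE-complete. Section 4 shows how the long walks can be avoided. The proofs of the theorems are in the Appendix.

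Several ingredients come from elsewhere. Chains of points along rays were used to count $k$-facets and related simplices in [2, 7]. The transport of labels between adjacent facets is Joswig's notion of a projectivity [16], which underlies the unfoldings of [14] and appears in [9] as vertex-reachability. Controlled swaps are due to Fredkin and Toffoli [10], and the undoing of auxiliary computations to Bennett [4]. Hardness results of a similar kind are known for the simplex method [1, 8]. There the difficulty lies in following a pivot rule, whereas the ridge search follows every available pivot.

### 1.1. Notations

Throughout, $d\ge3$, $1\le k\le(n-d+1)/2$, and
$$j=k-1.$$
A closed halfspace $H$ is *observational* if $\partial H$ contains $d$ data points. It *cuts off* the points of $X\setminus H$. We write $\mathcal H(k)$ for the set of relevant halfspaces, that is, the observational halfspaces cutting off $j$ points. Then $hD_k(X)=\bigcap\mathcal H(k)$; see [9, Section 1.1].

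A *ridge* is a set of $d-1$ data points. A *hull ridge* is a ridge contained in a facet of $\operatorname{conv}X$. Two observational halfspaces are *neighbours* if their boundaries contain a common ridge. This makes $\mathcal H(k)$ a graph whose components are the orbits. Let $D(n,d,k)$ be the largest diameter of an orbit over all datasets.

Algorithm **(A)** starts from a hull ridge $I$ and finds the relevant halfspaces with $I$ in their boundary. It queues all their ridges, and all ridges made of $d-2$ points of $I$ and one point that they cut off. It then explores every orbit that has a queued ridge in the boundary of one of its members. The output is the intersection of the halfspaces found.

**Lemma 1.** *Let $\ell\le k$. A ridge in the boundary of a member of $\mathcal H(\ell)$ also lies in the boundary of a member of $\mathcal H(k)$.*

*Proof.* Rotate the halfspace around the ridge through the angle $\pi$. The numbers of points cut off at consecutive observational positions differ by at most one. The first number is $\ell-1\le j$ and the last is $n-d-\ell+1\ge j$. ∎

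### 1.2. Preliminaries: Simplicial polytopes

The graph of a $d$-polytope is $d$-connected [3]. Let $\Delta(d,n)$ be the largest diameter of the facet graph of a simplicial $d$-polytope with at most $n$ vertices. By [18] and [17],
$$\Delta(d,n)\le\min\{2^{d-2}n,\ n^{2+\log_2d}\}.\tag{1}$$

The *join* $K*K'$ of two complexes on disjoint vertex sets consists of the unions of a face of $K$ and a face of $K'$. The *stellar subdivision* at a face $T$ with $|T|\ge2$ adds a vertex $c$, and replaces each facet $F\supseteq T$ by the facets $(F\setminus\{v\})\cup\{c\}$, $v\in T$.

Suppose that a point $c$ is beyond the facets of a simplicial polytope $P$ that contain $T$, and beneath all other facets. Then $\operatorname{conv}(P\cup\{c\})$ is simplicial, and its boundary is the stellar subdivision of $\partial P$ at $T$ [13, Section 5.2].

## 2. Words of gates: Datasets with prescribed orbits

A *state* is a vector $a$ of $d$ non-negative integers with sum $j$. For $p\ne q$ and $0\le w\le k$, the *gate* $\sigma^w_{pq}$ acts on states by
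$$(a_p,a_q)\longmapsto(a_q-w,\ a_p+w)\qquad\text{if }a_q\ge w.$$
It leaves the other coordinates unchanged, and does nothing if $a_q<w$. In other words, it exchanges $a_p$ with the excess of $a_q$ over $w$. Every gate is an involution, $\sigma^0_{pq}$ swaps two coordinates, and $\sigma^k_{pq}$ is the identity.

A *word* is a non-empty sequence $W=(\gamma_1,\dots,\gamma_l)$ of gates, applied from left to right. We associate with it the involution
$$\pi_W=h^{-1}\circ\gamma_l\circ h,\qquad\text{where } h=\gamma_{l-1}\circ\dots\circ\gamma_1.$$
A list of words defines a *state graph* $S$. For each word $W$, it has an edge of length $2l$ between $a$ and $\pi_W(a)$ whenever these states differ. The *traces* of $a$ are the states $\gamma_i\circ\dots\circ\gamma_1(a)$ with $0\le i<l$, taken over all words of the list.

**Example.** For distinct $c,p,q$, let $[c\,|\,p,q]$ denote the sequence $(\sigma^1_{pc},\sigma^1_{qc},\sigma^1_{pc})$. If $a_c=0$, it does nothing. Otherwise it performs three transpositions of the numbers $a_p$, $a_q$, $a_c-1$, whose product swaps $a_p$ and $a_q$. It is therefore a swap controlled by the coordinate $c$.

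Every state graph can be realised by relevant halfspaces.

**Theorem 1.** *Consider at most $2^{d-1}$ words of total length $m$, and let $n\ge k(2d+(d+4)m)$. There are a dataset $X\subset\mathbb Q^d$ of $n$ points in general position and distinct halfspaces $H_a\in\mathcal H(k)$, one for each state $a$, with the following properties.*

1. *Every orbit contains some $H_a$. The halfspaces $H_a$ and $H_b$ lie in the same orbit if and only if $a$ and $b$ are connected in $S$. Their distance is then at least the distance of $a$ and $b$ in $S$.*
2. *For every $a$ there is a point $\xi_a\notin H_a$ that lies in all other members of $\mathcal H(k)$.*
3. *The boundary of $H_{(0,\dots,0,j)}$ contains a hull ridge.*
4. *Suppose that a member of the orbit of $H_a$ has at least $d-2$ vertices of $\operatorname{conv}X$ on its boundary. Then some state connected to $a$ has a trace with at most four non-zero coordinates.*

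*The dataset, and $H_a$ and $\xi_a$ for a given $a$, can be computed in time polynomial in $n$.*

The proof is in Section A.1. We replace each vertex of a suitable polytope by a short chain of points. A relevant halfspace then runs close to a facet, and the state records how many points it cuts off from each of the $d$ chains of that facet. A gate is produced by $w$ extra points placed just outside an edge.

## 3. Theoretical analysis of the ridge search

### 3.1. Orbits can have diameter of order $n^{d-1}$

A counter with $d-1$ digits can be built from $5(d-1)$ gates, whatever its base. Applying Theorem 1 to this counter gives the lower bound below. The upper bound is a standard use of random sampling [5].

**Theorem 2.** *Let $k\ge4d-3$ and $n\ge20d^2k$. Then*
$$\frac{n}{4dk}\left\lfloor\frac{k-1}{2d-2}\right\rfloor^{d-1}\ \le\ D(n,d,k)\ \le\ C_d\,n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil-1},$$
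*where $C_d$ depends only on $d$. In the lower bound, one of the two distant halfspaces can be taken to have a hull ridge in its boundary.*

The proof is in Section A.2. Three cases are of particular interest.

- For $d=3$ the bounds match throughout the stated range, so $D(n,3,k)=\Theta(nk)$.
- For fixed $d$ and $k=\lfloor\alpha n\rfloor$ with fixed $0<\alpha\le1/(20d^2)$, we get $D(n,d,k)=\Theta(n^{d-1})$. No level can give a larger order, because a shortest path uses each of the $\binom n{d-1}$ ridges at most once.
- For $k=4d-3$ and $n=80d^3$, the diameter is at least $2^{d-1}=2^{\Omega(n^{1/3})}$.

Thus neither bound in (1) extends from convex hulls to orbits. A breadth-first search started at a hull ridge can need this many successive rounds, however many ridges it processes in parallel.

### 3.2. Exactness of Algorithm (A) is PSPACE-complete

Here the dimension is part of the input, and coordinates are rational numbers written in binary.

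**Theorem 3.** *Given a dataset $X$ in general position and a level $k$, each of the following problems is PSPACE-complete.*

- (a) *Do two given relevant halfspaces lie in the same orbit?*
- (b) *Is $\mathcal H(k)$ a single orbit?*
- (c) *Does Algorithm **(A)**, started at a given hull ridge, return $hD_k(X)$?*
- (d) *Does the region it returns contain a given point?*

*On the hard instances, the output of Algorithm **(A)** is the same for every initial hull ridge.*

The proof is in Section A.3. It uses only that the queue contains a hull ridge, and that every queued ridge contains at least $d-2$ vertices of $\operatorname{conv}X$. It therefore applies also to the expanded Algorithm **(A²)** of [9].

Membership in the true region $hD_k(X)$ is coNP-complete [15]. By (d), the region returned by the heuristic is harder to query than the region it approximates, unless $\mathrm{NP}=\mathrm{PSPACE}$.

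## 4. Outer levels: An exact search with few rounds

The long walks arise because the search is confined to one level. Consider the following *outer search*. Start at a hull ridge. When a ridge is scanned, record all observational halfspaces through it that cut off *at most* $k-1$ points, and queue their ridges.

This is a breadth-first search in $\mathcal H(\le k)=\mathcal H(1)\cup\dots\cup\mathcal H(k)$. That this graph is connected follows already from [9, Theorem 4]. We show that its diameter is small.

**Theorem 4.** *Every member of $\mathcal H(\le k)$ is joined to every member of $\mathcal H(1)$ by a path in $\mathcal H(\le k)$ of length at most*
$$\bigl(2+(d+1)\ln k\bigr)\,\Delta(d,n).$$
*The outer search finds all of $\mathcal H(k)$, and the ridges it scans are exactly those in the boundaries of members of $\mathcal H(k)$.*

The proof is in Section A.4. By (1), the number of rounds is $O(n\log k)$ for fixed $d$ and $k\ge2$, and it is quasi-polynomial in general. The cost is more queue operations per ridge.

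Our datasets are close to degenerate, so the lower bounds say nothing about typical samples. We also do not know the order of $D(n,d,k)$ when $d\ge4$ and $k\to\infty$ with $k=o(n)$. In that range the bounds of Theorem 2 differ.

## Appendix A. Proofs of theoretical results

### A.1. Proof of Theorem 1

Let $P$ be a simplicial $d$-polytope with the origin in its interior. Suppose that some of its edges $e$ are *marked* with integer weights $1\le w_e\le k$, and that no facet contains two marked edges.

Let $c_e$ be the midpoint of $e$ multiplied by $1+\eta$. For a set $E$ of marked edges put
$$P_E=\operatorname{conv}\bigl(P\cup\{c_e:e\in E\}\bigr).$$
For small $\eta>0$, the boundary of $P_E$ is the stellar subdivision of $\partial P$ at the edges in $E$. To see this, add the points one at a time. The point $c_e$ is beyond the facets containing $e$, and these have not yet been changed. It is beneath every other facet, since the hyperplane of such a facet tends, as $\eta\to0$, to that of a facet of $P$ not containing $e$. We write $P'$ for $P_E$ when $E$ consists of all marked edges.

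For a point $y$ define
$$y^{(t)}=\frac{y}{1+\varepsilon(1-2^{-t})},\qquad t=0,1,2,\dots$$
The *chain* of $y$ is an initial segment of this sequence. It has at least $k$ points if $y$ is a vertex of $P$, and exactly $w_e$ points if $y=c_e$.

The dataset $X$ is the union of the chains, with its $i$-th point moved by $\delta(i,i^2,\dots,i^d)$. We choose first $\eta$, then $\varepsilon$, and then $\delta$ positive and sufficiently small. The dataset is in general position, because the coefficient of $\delta^d$ in each orientation determinant is a Vandermonde determinant.

A *labelled facet* is a facet $F$ of $P$ or of $P'$, together with integers $t_y\ge0$ at its vertices, such that $t_{c_e}<w_e$ if $c_e\in F$, and
$$\sum_{y\in F}t_y=\begin{cases}j-w_e&\text{if $F$ contains a marked edge $e$},\\ j&\text{otherwise.}\end{cases}\tag{2}$$
We identify it with the $d$ data points that come from $y^{(t_y)}$, $y\in F$.

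**Lemma 2.** *The members of $\mathcal H(k)$ are exactly the halfspaces that contain the origin and whose boundaries are spanned by labelled facets.*

*Proof.* Let $F$ be a facet of $P$ or $P'$, and choose a point $y^{(t_y)}$ from the chain of each $y\in F$. These points span a hyperplane close to that of $F$. The side containing the origin cuts off $t_y$ points from the chain of $y$. It also cuts off the whole chain of $c_e$ if $F$ contains a marked edge $e$, and it cuts off nothing else. So it is relevant exactly when (2) holds.

It remains to exclude other halfspaces. There are finitely many choices of $d$ indices and a side, so we may treat each separately.

Suppose that such a choice is relevant for arbitrarily small $\delta$. A limit halfspace, as $\delta\to0$, contains a point from the chain of every vertex of $P$, since these chains have more than $j$ points. Hence it has the origin in its interior. Its boundary then meets each ray from the origin at most once. So the $d$ points come from the chains of $d$ different points, which form a set $F$.

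Suppose that this happens for arbitrarily small $\varepsilon$. A second limit gives a halfspace that contains $P$ and has $F$ on its boundary. It supports the simplicial polytope $P_E$, where $E=\{e:c_e\in F\}$. Thus $F$ is a facet of $P_E$. If $E$ is empty, $F$ is a facet of $P$. Otherwise $F$ contains a subdivision vertex, and it is a facet of $P'$. ∎

We now describe the polytope. Its boundary is glued from simplicial spheres, called *pieces*, along ordered facets, called *ports*.

The *root* piece is the boundary of the cross-polytope with vertices $\pm e_1,\dots,\pm e_d$. We order the vertices of each of its facets by coordinate. Each word $(\gamma_1,\dots,\gamma_l)$ receives its own port $F_1$, chosen among the $2^{d-1}$ root facets with an odd number of minus signs. The facet $F_0=(e_1,\dots,e_d)$ is not a port.

For this word we attach pieces $K_1,\dots,K_l$ in turn. Let $F_i=(v_1,\dots,v_d)$ and $\gamma_i=\sigma^w_{pq}$. Put $K_i=C*Q$, where:

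- $C$ is the boundary of a $(d-2)$-dimensional cross-polytope with antipodal pairs $\{v_r,v'_r\}$, $r\ne p,q$;
- $Q$ is a cycle $y_1y_2y_3\cdots$ with $y_1=v_q$ and $y_2=v_p$, of length six if $i<l$ and of length three if $i=l$.

All vertices outside $F_i$ are new. If $w>0$, we mark $y_2y_3$ with weight $w$, and in a hexagon we also mark $y_5y_6$ with weight $w$. For $i<l$, the next port is $F_{i+1}=(v'_1,\dots,v'_d)$, where $v'_q=y_4$ and $v'_p=y_5$.

Let $K$ be the complex generated by all facets of all pieces, except the ports. The vertices $y_3$ and $y_6$ belong to one piece only, so no facet contains two marked edges. Two distinct ports share at most $d-2$ vertices. The same holds for two pieces that are not glued along a port.

**Lemma 3.** *The complex $K$ is the boundary of a rational polytope $P$ with the origin in its interior. This polytope can be computed in time polynomial in $d$ and $m$.*

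*Proof.* We first show that attaching a piece at $F=\{v_1,\dots,v_d\}$ amounts to at most $d+2$ stellar subdivisions.

Subdividing $F$ by a vertex $u$ attaches the boundary of the simplex $F\cup\{u\}$. Next subdivide an edge $uv_r$, with $r\ne p,q$, by a vertex $u'$. The attached sphere becomes the join of the two points $u,v_r$ with the boundary of the simplex $(F\setminus\{v_r\})\cup\{u'\}$. Repeat this inside the second factor for each remaining $r\ne p,q$. The result is the join of $C$ with a cycle of length three through $v_p$ and $v_q$. Three subdivisions of edges of this cycle other than $v_pv_q$ turn it into a hexagon. Every subdivided edge has a new vertex, so the rest of the complex is unaffected.

To control the coordinates, we maintain the polar polytope
$$R=\{x:\langle n_v,x\rangle\le b_v\text{ for all vertices }v\}.$$
Here $n_v\in\mathbb Z^d$, the $b_v$ are positive integers, and the vectors $n_v$ of each facet of the complex form a basis of $\mathbb Z^d$. In particular, the vertices of $R$ are integral. Initially $R=[-1,1]^d$.

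To subdivide a face $T$, replace $R$ by $2R$ and add the inequality
$$\Bigl\langle\sum_{v\in T}n_v,\,x\Bigr\rangle\le\sum_{v\in T}2b_v-1.$$
At a vertex $x$ of $2R$, the sum $\sum_{v\in T}(2b_v-\langle n_v,x\rangle)$ is an even non-negative integer. It vanishes exactly on the face dual to $T$. So the new inequality removes exactly the vertices of that face, and it is tight at no vertex of $2R$. By polarity and Section 1.2, this performs the required subdivision.

The basis property is preserved, and each step multiplies the largest number used by at most $2d$. The vertices of $P$ are the final points $n_v/b_v$. ∎

We apply the definition of labelled facets also to each piece separately, with its ports included. A labelled port, or a labelled root facet, is then a pair $(F,a)$ with $a$ a state. Two labelled facets are neighbours if they share $d-1$ data points. A connected component of the labelled facets of one piece is called a *sheet*.

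**Lemma 4.**

1. *The root has one sheet for each state $a$. It consists of all pairs $(F,a)$ with $F$ a root facet.*
2. *For $i<l$, the labelled ports in a sheet of $K_i$ are $(F_i,a)$ and $(F_{i+1},\gamma_i(a))$, for some $a$.*
3. *The labelled ports in a sheet of $K_l$ are $(F_l,a)$ and $(F_l,\gamma_l(a))$, for some $a$. They may coincide.*

*A sheet of any $K_i$ remains connected when its labelled ports are removed.*

*Proof.* By (2), exchanging a vertex of a cross-polytope for its antipode preserves its label. This proves the first claim. It also shows that the labels on the $d-2$ antipodal pairs of $C$ are constant on a sheet of $C*Q$.

Fix these labels, and let $s$ be $j$ minus their sum. For $0\le t\le s$ put
$$\rho_w(t)=\begin{cases}s-w-t&\text{if }t\le s-w,\\ t&\text{otherwise.}\end{cases}$$
This is an involution.

Consider a vertex $y$ of $Q$ with label $t$, and an edge $e=yy'$ of $Q$. By (2), there is exactly one way to continue along $e$.

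- If $e$ is unmarked, $y'$ receives the label $s-t=\rho_0(t)$.
- If $e$ has weight $w$ and $t\le s-w$, then $y'$ receives the label $s-w-t$.
- If $e$ has weight $w$ and $t>s-w$, we pass to $c_e$ with label $s-t<w$, and from there to $y'$ with label $t$.

Thus crossing an edge of weight $w$ applies $\rho_w$, and the labelled edges of $Q$ and of its subdivision form disjoint cycles.

Start at $(F_i,a)$, so that $s=a_p+a_q$ and $y_2$ has label $t=a_p$. In a hexagon, the labels at $y_3,y_4,y_5,y_6,y_1,y_2$ are
$$\rho_w(t),\quad s-\rho_w(t),\quad\rho_w(t),\quad t,\quad s-t,\quad t.$$
The cycle closes after one turn, and it passes through $(F_{i+1},\sigma^w_{pq}(a))$.

In a triangle, the labels at $y_3,y_1,y_2$ are $\rho_w(t)$, $s-\rho_w(t)$, $\rho_w(t)$. One turn therefore leads to $(F_l,\sigma^w_{pq}(a))$, and the cycle closes after at most two turns.

Each sheet is the Cartesian product of a cycle with the graph of a $(d-2)$-cube. This is the graph of a $d$-polytope. As $d\ge3$, it stays connected when two vertices are removed. ∎

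**Main proof of Theorem 1.** Build $X$ from the polytope of Lemma 3. The root needs $2d$ chains, and each further piece needs at most $d+4$ new ones. None needs more than $k$ points. We lengthen the chain of one vertex of $P$ to obtain exactly $n$ points.

By Lemma 2, the relevant halfspaces correspond to the labelled facets of the pieces other than the labelled ports. Let $H_a$ correspond to $(F_0,a)$.

*Property 1.* Let $\mathcal T$ be the graph of sheets, two being adjacent if they share a labelled port. By Lemma 4, a word $W$ of length $l$ contributes a path of length $2l$ between the root sheets $a$ and $\pi_W(a)$ when these differ. Otherwise it contributes a pendant path of length $l$ at $a$. These paths are internally disjoint and make up all of $\mathcal T$. So $\mathcal T$ has the same components as $S$, and the same distances between root sheets.

Neighbouring relevant halfspaces lie in equal or adjacent sheets. This is clear if they belong to one piece. Otherwise their common ridge comes from $d-1$ vertices of a port shared by their pieces. The labels of this ridge sum to at most $j$, so it extends to a labelled port, which belongs to both sheets. This gives the bound on distances, and shows that each orbit lies in one component of $\mathcal T$.

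Conversely, two relevant halfspaces in one component of $\mathcal T$ are joined by a path of labelled facets, which may include labelled ports. No two labelled ports are neighbours. A labelled port $(F_i,a)$ can be bypassed inside its sheet of $K_i$. Indeed, each of its ridges lies in a member of that sheet which is not a port, and those members are connected by Lemma 4. So the two halfspaces lie in one orbit. Finally, every component of $\mathcal T$ contains a root sheet, and hence some $H_a$.

*Property 2.* Let $v_1,\dots,v_d$ be the vertices of $F_0$ in $P$. For $\delta=0$ we have $H_b=\{\phi_b\le1\}$, where $\phi_b$ is the linear function with $\phi_b(v_i)=1+\varepsilon-\varepsilon2^{-b_i}$. Put $Z=\sum_i2^{a_i}$ and $y=\sum_i2^{a_i}v_i/Z$. Then
$$\phi_b(y)=1+\varepsilon-\frac{\varepsilon}{Z}\sum_i2^{a_i-b_i}.$$
The sum equals $d$ if $b=a$. It is at least $d+1/2$ if $b\ne a$, because $2^t\ge1+t$ for every integer $t$, with a gap of at least $1/2$ for $t<0$. Therefore the point
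$$\xi_a=\frac{y}{1+\varepsilon-\varepsilon(d+1/4)/Z}$$
satisfies $\phi_a(\xi_a)>1>\phi_b(\xi_a)$ for all $b\ne a$.

As $\varepsilon\to0$, this point tends to $y$, which is in the relative interior of the facet $F_0$ of both $P$ and $P'$. So $\xi_a$ is interior to all relevant halfspaces that come from other facets. These strict inequalities persist for small $\delta$.

*Property 3.* The points $v_1^{(0)},\dots,v_d^{(0)}$ span a facet of $\operatorname{conv}X$. The first $d-1$ of them lie on the boundary of $H_{(0,\dots,0,j)}$.

*Property 4.* If $y$ is a vertex of $P$ and $t\ge1$, then $y^{(t)}$ is interior to $\operatorname{conv}X$. So the halfspace in question has at most two non-zero labels at vertices of $P$. If it lies in a root sheet, we are done. If it lies in a sheet of $K_i$, its labels on $C$ are $d-2$ of the coordinates of $\gamma_{i-1}\circ\dots\circ\gamma_1(b)$, for a state $b$ connected to $a$. This trace has at most four non-zero coordinates.

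*Computability.* Properties 1–4 depend only on the signs of orientation determinants of $X\cup\{\xi_a\}$. Use homogeneous coordinates to clear the denominators containing $\varepsilon$. Each determinant is then a polynomial in $\eta,\varepsilon,\delta$ of degree at most $d+1$ in each variable. Its coefficients are rationals of bit length polynomial in $n$, uniformly in $a$.

With our order of choosing the parameters, its sign is that of the monomial of lowest degree first in $\delta$, then in $\varepsilon$, and then in $\eta$. The substitution
$$\eta=\tau,\qquad\varepsilon=\tau^{d+2},\qquad\delta=\tau^{(d+2)^2}$$
makes this the unique monomial of lowest degree in $\tau$. It dominates when $\tau=2^{-B}$, for a suitable $B$ polynomial in $n$. ∎

### A.2. Proof of Theorem 2

Put $L=\lfloor j/(2d-2)\rfloor\ge2$. Let $U$ be the set of states with $a_1,\dots,a_{d-1}<L$. It has $N=L^{d-1}\ge4$ elements, and all of them satisfy $a_d>(d-1)L$.

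**Lemma 5.** *There is a composition $g$ of $5(d-1)$ gates that permutes $U$ in a single cycle and fixes every state with $a_d<L$.*

*Proof.* Write $\tau_{p,i}=\sigma_{pd}^{pL+i}$. Let $B_d$ be the empty sequence, and for $p=d-1,\dots,1$ let
$$B_p=(\tau_{p,0},\ \tau_{p,L-1},\ B_{p+1},\ \tau_{p,0},\ \tau_{p,1},\ \tau_{p,0}).$$
Every gate in $B_p$ has weight at least $pL$, so $B_p$ fixes the states with $a_d<pL$.

We claim that on $U$, the sequence $B_p$ preserves $a_1,\dots,a_{p-1}$ and adds one, modulo $L^{d-p}$, to the number with base-$L$ digits $a_p,\dots,a_{d-1}$. Here $a_p$ is the least significant digit. We use downward induction on $p$.

Write $(x,y)=(a_p,a_d-pL)$, so that $y\ge1$ on $U$. The gate $\tau_{p,i}$ maps $(x,y)$ to $(y-i,x+i)$ if $y\ge i$, and otherwise does nothing.

If $x<L-1$, the first two gates give $(y,x)$. Now $a_d<(p+1)L$, so $B_{p+1}$ does nothing. The last three gates give $(x,y)$, $(y-1,x+1)$ and $(x+1,y-1)$ in turn.

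If $x=L-1$, the first two gates give $(0,y+L-1)$, which is a state in $U$. Then $B_{p+1}$ increments the higher digits and leaves a pair $(0,y')$. The last three gates give $(y',0)$, $(y',0)$ and $(0,y')$.

This proves the claim. Let $g$ be the map performed by $B_1$. ∎

**Main proof of Theorem 2.** Put $m=\lfloor(n/k-2d)/(d+4)\rfloor$. From $n\ge20d^2k$ and $d\ge3$ we get $m\ge n/(3dk)\ge5d-3$.

Let $\beta=\sigma^0_{1d}$. We use two words. The first is $(\beta)$. The second has length $m-1$ and consists of the gates of $g$, then copies of the identity gate $\sigma^k_{1d}$, and finally $\beta$. Their involutions are $\beta$ and $g^{-1}\beta g$.

The sets $U$ and $\beta(U)$ are disjoint, and $g$ fixes $\beta(U)$ pointwise. So the second word joins each $a\in U$ to $\beta g(a)$ by an edge of length $2(m-1)$. The first word joins $\beta g(a)$ to $g(a)$ by an edge of length $2$. Hence $U\cup\beta(U)$ is a component of $S$, and it is a cycle of total length $2mN$.

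This cycle contains $(0,\dots,0,j)$, and a state whose distance from it is
$$2m\lfloor N/2\rfloor\ \ge\ \tfrac34\,mN\ \ge\ \frac{nN}{4dk}.$$
Properties 1 and 3 of Theorem 1 give the lower bound.

For the upper bound, a shortest path uses each ridge at most once. It is therefore enough to count the ridges of relevant halfspaces. Form a sample $Y$ by keeping each data point independently with probability $1/k$.

A ridge of $H\in\mathcal H(k)$ spans a face of $\operatorname{conv}Y$ if its points are kept and the points cut off by $H$ are discarded. This has probability $k^{1-d}(1-1/k)^{k-1}\ge k^{1-d}/e$. By the upper bound theorem [21], $\operatorname{conv}Y$ has $O_d(1+|Y|^{\lfloor d/2\rfloor})$ faces, which is $O_d((n/k)^{\lfloor d/2\rfloor})$ in expectation. So the number of ridges is $O_d(k^{d-1}(n/k)^{\lfloor d/2\rfloor})$. ∎

### A.3. Proof of Theorem 3

The *solution graph* of a Boolean formula is the subgraph of the hypercube induced by its satisfying assignments. For 3-CNF formulas, it is PSPACE-complete to decide whether this graph is connected, and whether two given solutions are connected in it [12, Theorems 2.8 and 2.9]. The empty graph counts as connected. We need a variant in which every bit vector is a vertex.

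**Lemma 6.** *Let $\psi_1,\dots,\psi_\nu$ be Boolean circuits with inputs $u_1,\dots,u_\nu$, where $\nu\ge2$ and $\psi_i$ does not read $u_i$. Let $\Gamma$ be the graph on $\{0,1\}^\nu$ in which $u$ is adjacent to $u\oplus e_i$ exactly when $\psi_i(u)=1$. It is PSPACE-hard to decide whether $\Gamma$ is connected, and whether two given vertices are connected in $\Gamma$.*

*Proof.* Take a solution graph, and join every non-solution to its successor in the cyclic reflected Gray code. This successor differs in one bit and is computable in polynomial time. So the resulting graph has the stated form.

If there is no solution, the graph is a single cycle. Otherwise each maximal run of non-solutions is a pendant path at the next solution. The connections between solutions, and the number of components, are then unchanged. ∎

**Main proof of Theorem 3.** *Membership in PSPACE.* An observational halfspace is specified by $d$ indices and a side. Relevance and adjacency can be tested in polynomial time. So (a) is in PSPACE by Savitch's theorem [22].

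By enumerating halfspaces we can then decide (b) and (d), and test whether Algorithm **(A)** finds a given halfspace. The algorithm is inexact precisely when the complement of some $H\in\mathcal H(k)$ has a point in common with all halfspaces found. By Helly's theorem this can be tested on $d+1$ sets at a time. So (c) is in PSPACE too.

*Encoding.* Take an instance of Lemma 6 and a vertex $u^0$. Let $\psi_0$ be a circuit that tests whether $u=u^0$. Write the circuits $\psi_0,\dots,\psi_\nu$ with negated wires and binary AND nodes, the two arguments of each node being distinct.

Regard each input and each node as a variable. Let $j$ be the number of variables, adding unused nodes so that $j\ge6$. Put $k=j+1$ and $d=2j+3$. Index the coordinates by the $2j$ literals and three auxiliary symbols $z_0,z_1,z_2$.

For $u\in\{0,1\}^\nu$, let $a(u)$ be the state with ones at the input literals true in $u$ and at the negative literals of all nodes. Call these states *valid*, and all other states *invalid*. Call a state *Boolean* if its coordinates are at most one.

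A node $v=c\wedge c'$, where $c$ and $c'$ are literals, is evaluated by
$$[c\,|\,c',z_0],\quad[z_0\,|\,v,\bar v],\quad[c\,|\,c',z_0].$$
On a Boolean state with $a_{z_0}=0$, this swaps $a_v$ and $a_{\bar v}$ if $a_c=a_{c'}=1$, and has no other effect. Let $E_i$ evaluate the nodes of $\psi_i$ in topological order. We use the following words.

- (W1) The single gates $\sigma^w_{pq}$, for all $p\ne q$ and $2\le w\le j$.
- (W2) The single gates $\sigma^1_{pq}$ in which $p$ and $q$ are complementary literals, or $q$ is auxiliary, or $q$ is the positive literal of a node.
- (W3) For $1\le i\le\nu$, the word $\bigl(E_i,\ [c\,|\,u_i,z_1],\ [c\,|\,\bar u_i,z_2],\ \sigma^0_{u_i\bar u_i}\bigr)$, where $c$ is the negation of the output literal of $\psi_i$.
- (W4) The word $(E_0,\ \sigma^1_{pc})$, where $c$ is the output literal of $\psi_0$ and $p$ is an input literal true in $u^0$.

Since $d\ge15$, there are at most $d^3\le2^{d-1}$ words. Their total length is polynomial in the size of the instance.

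*All invalid states are connected in $S$.* Suppose that $a_q=w\ge2$. The gate $\sigma^w_{pq}$ adds $a_p$ to $a_q$ and sets $a_p$ to zero. Repeating this connects $a$ to the state $je_q$. In particular, $2e_q+(j-2)e_{q'}$ is connected to both $je_q$ and $je_{q'}$. So (W1) connects all non-Boolean states.

An invalid Boolean state has ones at two complementary literals, or a one at an auxiliary coordinate, or a one at the positive literal of a node. In each case a gate from (W2) changes a pair $(1,1)$ into $(0,2)$, which gives a non-Boolean state.

*The edges at valid states.* The words (W1) and (W2) fix every valid state. For a word of type (W3) or (W4), let $h$ be the composition of all its gates but the last. It maps valid states to Boolean states.

Consider (W3). If $\psi_i(u)=0$, then $h(a(u))$ vanishes at both $u_i$ and $\bar u_i$. The last gate does nothing, and $\pi_W$ fixes $a(u)$. If $\psi_i(u)=1$, the two controlled swaps after $E_i$ do nothing. As $\psi_i$ does not read $u_i$, the last gate maps $h(a(u))$ to $h(a(u\oplus e_i))$. Hence $\pi_W(a(u))=a(u\oplus e_i)$.

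Consider (W4). The last gate fixes $h(a(u))$ for $u\ne u^0$, and it makes $h(a(u^0))$ non-Boolean. So $\pi_W$ maps $a(u^0)$ to an invalid state and fixes the other valid states.

The valid states therefore induce a copy of $\Gamma$, which is joined to the invalid states only at $a(u^0)$.

*Conclusion.* Apply Theorem 1 with the least admissible $n$. By property 1, the orbits correspond to the components of $\Gamma$. This proves the hardness of (a) and (b).

Let $O$ be the orbit of $H_{a(u^0)}$. Every other orbit corresponds to valid states only. A trace of a valid state is Boolean, except inside a controlled swap, where the control coordinate may equal two. So it has at least $j-1\ge5$ non-zero coordinates. By property 4, every relevant halfspace with $d-2$ vertices of $\operatorname{conv}X$ on its boundary belongs to $O$.

Each ridge queued initially by Algorithm **(A)** contains at least $d-2$ points of the initial hull ridge. That hull ridge lies in the boundary of a relevant halfspace by Lemma 1. Hence the algorithm finds exactly the orbit $O$, wherever it starts.

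If $\Gamma$ is connected, then $O=\mathcal H(k)$ and the output is $hD_k(X)$. Otherwise some $H_a$ is missed, and the output contains the point $\xi_a\notin hD_k(X)$. This proves the hardness of (c).

Finally, the output contains $\xi_{a(u)}$ exactly when $u$ is not connected to $u^0$ in $\Gamma$. Since PSPACE is closed under complements, (d) is hard as well. ∎

### A.4. Proof of Theorem 4

Let $H\in\mathcal H(\le k)$ cut off the set $A$. Then $H$ defines a facet of the simplicial $d$-polytope $P_A=\operatorname{conv}(X\setminus A)$. Every facet halfspace of $P_A$ cuts off a subset of $A$, and so belongs to $\mathcal H(\le k)$.

The origin is a convex combination of the outer facet normals of $P_A$. By Carathéodory's theorem, there are at most $d+1$ facet halfspaces $\{x:\langle n_i,x\rangle\le b_i\}$ with $\sum_i\lambda_in_i=0$ and all $\lambda_i>0$. Evaluating at a point of $P_A$ gives $\sum_i\lambda_ib_i\ge0$. Hence no point violates all these inequalities.

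One of these halfspaces therefore cuts off at most $\frac d{d+1}|A|$ points. It can be reached from $H$ along the facets of $P_A$ in at most $\Delta(d,n)$ steps.

Repeat this $t=\lceil(d+1)\ln k\rceil$ times. The last halfspace cuts off at most $(k-1)e^{-t/(d+1)}<1$ points, so it belongs to $\mathcal H(1)$. At most $\Delta(d,n)$ further steps lead to any other member of $\mathcal H(1)$. This proves the bound.

It follows that the outer search finds all of $\mathcal H(\le k)$. By Lemma 1, the ridges of these halfspaces are exactly the ridges of members of $\mathcal H(k)$. ∎
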